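\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\polylog}{polylog}

\title{Graph Reconstruction in Few Rounds and Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to recover a hidden connected graph on $n$ vertices from queries that return the distance between two vertices. For bounded degree, Buraczewski and Gawrychowski [arXiv 2026] gave a randomized algorithm with $n^{4/3+o(1)}$ queries, built around a sequential search. When the queries must be asked in polylogarithmically many rounds, the best published bound remains the $\tilde\Oh(n^{3/2})$ of Kannan, Mathieu, and Zhou [TALG 2018].
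We show that, for every fixed $\eta>0$, it is enough to ask $\Oh(n^{1+\eta})$ queries in polylogarithmically many rounds. The algorithm is deterministic, and its total running time is also $\Oh(n^{1+\eta})$. Letting $\eta$ tend to zero gives $n^{1+o(1)}$ queries and time in $(\log n)^{\Oh(\sqrt{\log\log n})}$ rounds.
The algorithm grows reconstructed balls in a few thick layers. Each layer is covered by balls with polynomially fewer vertices, and all of these are handled together.
\end{abstract}

\section{Introduction}

Suppose that the vertices of a connected, undirected, and unweighted graph are known, but its edges are hidden behind an oracle that reports the distance between any two vertices. The task is to find all the edges. The usual measure of efficiency is the number of queries. A second measure is the number of \emph{rounds}, where a round is a set of queries that are all chosen before any of them is answered. When a query is a network probe or a laboratory measurement, many queries can be carried out together, and the number of rounds determines how long we wait.

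Without a bound on the degrees, $\Omega(n^2)$ queries are necessary~\cite{RS07}. For bounded degree, Kannan, Mathieu, and Zhou~\cite{KMZ18} designed a randomized algorithm with $\tilde\Oh(n^{3/2})$ queries, which can be asked in $\Oh(\log n)$ rounds. Here $\tilde\Oh$ hides polylogarithmic factors. They also asked whether a near-linear number of queries suffices. Mathieu and Zhou~\cite{MZ23} showed that two rounds suffice with $\tilde\Oh(n^{5/3})$ queries. Bastide and Groenland~\cite{BG23} proved that $\Omega(n\log n)$ queries are needed already for bounded-degree trees.

Recently, Buraczewski and Gawrychowski~\cite{BG26} lowered the exponent. For maximum degree $\Delta$, their randomized algorithm asks $n^{4/3}\cdot(\Delta\log n)^{\Oh(\log\log n)}$ queries in expectation and runs in polynomial time. It locates the centers of its cells by a graph search in which each neighborhood must be discovered before the search can continue through it. Their analysis allows polynomially many such dependent steps. This raises the question of whether going below $n^{3/2}$ queries requires many rounds.

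\paragraph{Our results} It does not, even if we want an exponent arbitrarily close to $1$.

\begin{theorem}\label{thm:main}
For every integer $1\le k\le\sqrt{\log\log n}$ there is a deterministic algorithm that reconstructs a connected $n$-vertex graph of maximum degree at most $\Delta$ in $(\log n)^{\Oh(k)}$ rounds of distance queries. Both its total number of queries and its running time are at most
\[
n^{1+1/k}\cdot(\Delta\log n)^{2^{\Oh(k^2)}\log\log n}.
\]
\end{theorem}

Taking $k=3$ gives the query bound of~\cite{BG26} deterministically and in $\polylog n$ rounds. Every larger constant $k$ improves the exponent, with the same form of dependence on $\Delta$. For $\Delta=\polylog n$ we obtain:
\begin{itemize}
\item $\Oh(n^{1+\eta})$ queries and time in $(\log n)^{\Oh(1/\eta)}$ rounds, for every fixed $0<\eta<1$;
\item $n^{1+\Oh(1/\sqrt{\log\log n})}$ queries and time in $(\log n)^{\Oh(\sqrt{\log\log n})}$ rounds, by taking $k$ to be a small constant multiple of $\sqrt{\log\log n}$.
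\end{itemize}
If the number of rounds may depend on $\Delta$, then the dependence on $\Delta$ can be made polynomial.

\begin{theorem}\label{thm:degree}
For every integer $1\le k\le\sqrt{\log\log n}$, the graph can be reconstructed deterministically with $n^{1+1/k}\cdot F$ queries and time in $F$ rounds, where $F=\Delta^{2^{\Oh(k^2)}}(\log n)^{\Oh(k)}$. In particular, for every $\Delta=n^{o(1)}$ it can be reconstructed with $n^{1+o(1)}$ queries and time in $n^{o(1)}$ rounds.
\end{theorem}

Rounds refer only to the interaction with the oracle. The computation between rounds is sequential and is included in the running time. We do not know whether $n^{1+o(1)}$ queries can be combined with $(\log n)^{\Oh(1)}$ rounds for a fixed exponent.

\paragraph{Related work} Kannan, Mathieu, and Zhou~\cite{KMZ18} showed that $n^{1+o(1)}$ queries suffice to verify a given graph, and to reconstruct a graph when the oracle returns whole shortest paths. Near-linear bounds for distance queries are known for random regular graphs~\cite{MZ23}, and for bounded-degree graphs without long induced cycles~\cite{BG23} or of bounded treelength~\cite{BG24,KN26}. Algorithms with few rounds have been designed for learning trees and related directed graphs from reachability queries~\cite{AGMO20,AG22}. Our procedures adapt ideas from distance oracles, nearest neighbor search, and parallel connectivity. We credit them where they are used, and prove everything that we need.

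\section{Preliminaries}

\paragraph{Graphs} The hidden graph is $G=(V,E)$. The algorithm knows $V$ and a bound $\Delta\ge2$ on the degrees. We assume that $n=|V|$ exceeds a suitable constant. A vertex is \emph{resolved} once the algorithm knows all of its neighbors.

\paragraph{Distances} The distance in $G$ is denoted by $\delta$, and $B(c,r)=\{v:\delta(c,v)\le r\}$. We say that a ball is \emph{known} if we know its vertices and their distances from its center. The diameter $\diam(S)$ of a set $S\subseteq V$ is always measured by $\delta$, so the paths may leave $S$. The distance to the empty set is infinite.

\paragraph{Queries} The \emph{cost} of a procedure is its running time, with each query taking unit time. Procedures that do not depend on each other can share their rounds. Their costs then add up, while the number of rounds is the maximum over the procedures.

\paragraph{Parameters} Logarithms are binary. We fix an integer $4\le k\le4\sqrt{\log\log n}$ and aim at the exponent $1+4/k$. The theorems follow by substituting $4k$ for $k$. Let
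\begin{align*}
\rho&=\lceil n^{1/k}\rceil, & \sigma&=8^{k+2}, & J&=k\lceil\log\log n\rceil,\\
q&=\lceil\rho(1+\ln n)\rceil, & \eps&=\sigma^{-(k+2)}, & \ell&=2J/\eps.
\end{align*}
Then $k<\rho<q$ and $1/\eps=2^{\Oh(k^2)}=(\log n)^{\Oh(1)}$. The notation $\Os(\cdot)$ hides a factor $(\Delta\log n)^{2^{\Oh(k^2)}\log\log n}$. In particular, a ball of radius at most $\ell/\eps$ has at most $\Delta^{\ell/\eps+1}=\Os(1)$ vertices. By \emph{few rounds} we mean $(\log n)^{\Oh(k)}$ rounds.

\paragraph{Hitting sets} Consider at most $n$ subsets of a set $A\subseteq V$, each of size $q$. In time $\tilde\Oh(|A|)$ plus $\tilde\Oh(q)$ per subset, we can find $A'\subseteq A$ that meets all of them and satisfies $|A'|\le|A|/\rho$. To do so, repeatedly take an element that lies in the most subsets not yet met. Each choice handles at least a $q/|A|$ fraction of them, so there are at most $1+|A|\ln n/q\le|A|/\rho$ choices. If there are no subsets, we take $A'=\emptyset$. We call $A'$ the \emph{greedy hitting set}.

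We will use sequences $V\supseteq A_0\supseteq A_1\supseteq\cdots$ in which each set is a greedy hitting set inside the previous one. In any such sequence $|A_{k-1}|\le\rho<q$, and hence $A_k=\emptyset$.

\section{Technical Overview}

\subsection{Splitting a set around a center}

The algorithms of~\cite{KMZ18,BG26} cover the edges by overlapping sets, called cells, using the Voronoi construction of Thorup and Zwick~\cite{TZ01}. A set $S$ can be split around a center $w$ when no vertex near $w$ is much closer than $w$ to a large part of $S$. Buraczewski and Gawrychowski exploit the fact that this condition only has to hold near the centers. It can therefore be reached by a local search, which moves toward $S$ for as long as the condition fails. We start from the same principle.

\subsection{Challenges in extending prior work}

Such a search leaves $S$, so it needs the neighborhoods of vertices that have not been resolved. Finding these neighborhoods is expensive. The search may also be long, and then its steps take many rounds even if each of them is cheap.

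\subsection{This paper}

We never let the search visit an unresolved vertex. Suppose that $B(c,t)$ is resolved and $S$ lies just outside it. We start at $c$ and move only when the median distance to $S$ falls at a rate of at least $1-\eps$. If the search stops well inside the ball, we can split $S$. If it reaches the boundary, it has lost only about $\eps t$ compared with a shortest path, so half of $S$ is close to its position. Either way we make progress, and we end up covering the edges near the boundary by cells of small diameter (Section~\ref{sec:cells}). These cells let us list the vertices of small balls around the boundary. Resolving the small balls recursively extends the resolved ball by one thick layer.

A direct implementation of this plan has three sources of long dependencies.
\begin{itemize}
\item The search can take about $t$ steps. We replace them by a few jumps inside the resolved subgraph (Section~\ref{sec:stable}).
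\item To list a ball, we might have to follow a long chain of overlapping cells. We shorten all such chains at once (Section~\ref{sec:balls}).
\item The layers are processed in order, and so are the layers in every recursive call. If only the radius decreases in the recursion, the number of rounds can be as large as the diameter of $G$.
\end{itemize}

The last point is the main one. Before growing a ball, we find its \emph{dense} places, where a small radius already captures a large part of its vertices (Section~\ref{sec:dense}). This requires no knowledge of the edges, so all dense places can be resolved first, by a single recursive call. Afterwards, every ball needed for a layer has a size bound smaller by a factor of $\rho$. Thus the recursion branches only when the size bound drops, which happens at most $k$ times along any path (Section~\ref{sec:rec}).

\section{Auxiliary Procedures}

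\subsection{Finding a stable vertex}\label{sec:stable}

Let $H$ be a connected subgraph of $G$ whose edges we know, and let $d$ denote the distance in $H$. A \emph{potential} is a function $\Psi:V(H)\to\mathbb R_{\ge0}$ that changes by at most $2$ along each edge of $H$.

\begin{definition}
A vertex $w$ is \emph{stable} if $\Psi(w')>\Psi(w)-\eps\ell/2$ for every $w'$ with $d(w,w')\le\ell$.
\end{definition}

We find a stable vertex by alternating jumps with descent, in the spirit of Aldous~\cite{Ald83}. The jumps use the hierarchy of Thorup and Zwick~\cite{TZ05} in the deterministic form of~\cite{RTZ05}. The analysis resembles that of the hopsets built from this hierarchy~\cite{EN19,HP19}.

Let $A_0=V(H)$. Given $A_i$, let $L_i(w)$ consist of the $q$ vertices of $A_i$ nearest to $w$ in $H$, or of all of $A_i$ if $|A_i|<q$. Ties are broken by a fixed order on the vertices. Let $A_{i+1}$ be the greedy hitting set of the lists of size $q$. Then $A_k=\emptyset$, and
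\begin{equation}\label{eq:list}
a\in A_i\ \text{ and }\ d(w,a)<d(w,A_{i+1})\quad\Longrightarrow\quad a\in L_i(w).
\end{equation}
If $a\in L_i(w)$, then $a\in L_i(z)$ for every $z$ on a shortest path from $w$ to $a$ in $H$. Hence the lists and the corresponding distances can be computed by a BFS from $A_i$ in which each vertex accepts and forwards only its first $q$ sources. This preprocessing asks no queries, takes time $\Os(\rho|V(H)|)$, and does not depend on $\Psi$.

\begin{algorithm}[ht]
\caption{Searching for a stable vertex, where $\theta_i=\eps/2^{i+1}$.}
\begin{algorithmic}[1]
\Function{Descend}{$i,w$}
  \If{$i=0$}
    \State evaluate $\Psi$ on all $w'$ with $d(w,w')\le\ell$
    \State \textbf{if} $w$ is stable \textbf{then} halt the whole search and output $w$
    \State \Return the vertex $w'$ of smallest potential among them
  \EndIf
  \State evaluate $\Psi$ on $L_{i-1}(w)\cup\{w\}$
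  \State among these vertices, choose $a$ of smallest potential with $\Psi(w)-\Psi(a)\ge\theta_i\,d(w,a)$
  \State $z\gets a$
  \Repeat
    \State $z\gets\Call{Descend}{i-1,z}$
  \Until{$\Psi(w)-\Psi(z)\ge\theta_i\,d(w,A_i)$}
  \State \Return $z$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stable}
If $\Psi(c)\le n$, then $\textsc{Descend}(k,c)$ outputs a stable vertex $w$ with $\Psi(w)\le\Psi(c)$. It evaluates $\Psi$ on $(\log n)^{\Oh(k)}$ successive sets, each of size $\Os(\rho)$.
\end{lemma}

\begin{proof}
The potential of the current vertex never increases. We first check that, whenever $\textsc{Descend}(i,w)$ returns $z$,
\begin{equation}\label{eq:gain}
\Psi(w)-\Psi(z)\ge\theta_i\max\{1,\ d(w,z),\ d(w,A_i)\}.
\end{equation}
For $i=0$ the potential falls by at least $\theta_0\ell$, while $d(w,z)\le\ell$ and $d(w,A_0)=0$. For $i>0$, the first term is covered because there is at least one recursive call. The second follows from the choice of $a$, induction, and the triangle inequality. The third is the stopping condition.

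Next we bound the number of iterations of the loop. Consider a moment when the stopping condition fails, and write $g_0=\Psi(w)-\Psi(a)$ and $g=\Psi(a)-\Psi(z)$. Then $g_0+g<\theta_i\,d(w,A_i)$. By~\eqref{eq:gain}, we also have $g\ge\theta_{i-1}$ and $\theta_i\,d(a,z)\le g/2$. Suppose that some $a'\in A_{i-1}$ has $d(z,a')\le g/8$. Then
\[
\theta_i\,d(w,a')\le g_0+\frac g2+\frac g8
\qquad\text{and}\qquad
\Psi(w)-\Psi(a')\ge g_0+g-\frac g4 .
\]
The first inequality gives $d(w,a')<d(w,A_i)$, so $a'\in L_{i-1}(w)$ by~\eqref{eq:list}. The two inequalities together show that $a'$ was eligible when $a$ was chosen, and that $\Psi(a')<\Psi(a)$. This is a contradiction.

Therefore $d(z,A_{i-1})>g/8$, and by~\eqref{eq:gain} the next iteration either halts the search or multiplies $g$ by at least $1+\theta_{i-1}/8$. As $\theta_{i-1}\le g\le n$, the loop has $\Oh(\theta_k^{-1}\log(n/\theta_k))=(\log n)^{\Oh(1)}$ iterations. So there are $(\log n)^{\Oh(k)}$ calls in total. Finally, $d(c,A_k)$ is infinite, so by~\eqref{eq:gain} the outermost call cannot return. The search must halt at a stable vertex.
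\end{proof}

\subsection{Listing balls}\label{sec:balls}

Let $\Gamma$ be an explicitly given graph on $V$, whose edges need not be edges of $G$. For $D\ge1$, call a set $T\subseteq V$ a \emph{$D$-cluster} if it induces a connected subgraph of $\Gamma$ and $\diam(T)\le D$. Paths of $\Gamma$ inside a cluster can have many edges. To cross them quickly we use truncated doubling followed by contraction, a technique from parallel connectivity and shortest path algorithms~\cite{ASSWZ18,ASZ20}. We add a filter based on the distances in $G$.

\begin{lemma}\label{lem:balls}
Let $\Gamma$ have $m$ edges. With cost $\Os(m+\rho^2n)$ and in few rounds, we can compute sets $X(a)$ for all $a\in V$ such that:
\begin{itemize}
\item $X(a)$ contains every $D$-cluster that contains $a$, and
\item $X(a)\subseteq B(a,5^kD)$.
\end{itemize}
The sets are represented through a family of explicitly listed \emph{classes}. Every vertex lies in at most $k$ classes, and every $X(a)$ is given as a union of at most $kq$ classes.
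\end{lemma}

\begin{proof}
We work in levels $i=0,\dots,k-1$. Level $i$ has a graph $\Gamma_i$ with at most $m$ edges on a set $A_i$, and a threshold $D_i=5^iD$. Initially $\Gamma_0=\Gamma$ and $A_0=V$.

At level $i$, every $x\in A_i$ keeps a list $L_i(x)\subseteq A_i\cap B(x,D_i)$. It starts with $x$ and those neighbors of $x$ in $\Gamma_i$ that lie in $B(x,D_i)$. As soon as the list has at least $q$ elements, we call $x$ \emph{full}, cut the list down to $q$ elements including $x$, and never change it again. We repeat the following $\lceil\log n\rceil$ times, simultaneously for all $x$ that are not full:
\[
L_i(x)\gets\{z:\ z\in L_i(y)\text{ for some }y\in L_i(x),\text{ and }\delta(x,z)\le D_i\}.
\]
Each repetition is one round with at most $q^2n$ queries. The final lists have the following property.
\begin{quote}
$(*)$ If $x_0,\dots,x_s$ is a path in $\Gamma_i$ with $\diam(\{x_0,\dots,x_s\})\le D_i$, and none of $x_0,\dots,x_{s-1}$ ever becomes full, then $x_s\in L_i(x_0)$.
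\end{quote}
Indeed, the conclusion holds initially for $s\le1$, and lists that never become full only grow. Splitting the path in the middle shows by induction that it holds for $s\le2^b$ after $b$ repetitions.

Let $A_{i+1}$ be the greedy hitting set of the full lists. If $L_i(x)$ contains a full vertex $y$, possibly $x$ itself, choose $\varphi_i(x)\in L_i(y)\cap A_{i+1}$. Then $\delta(x,\varphi_i(x))\le2D_i$. Otherwise $\varphi_i(x)$ is undefined. For each edge $xx'$ of $\Gamma_i$ whose two images are defined and distinct, put the edge $\varphi_i(x)\varphi_i(x')$ into $\Gamma_{i+1}$.

Let $\pi_0(v)=v$ and $\pi_{i+1}(v)=\varphi_i(\pi_i(v))$ whenever this is defined. The classes are the sets $\pi_i^{-1}(x)$ for $i<k$ and $x\in A_i$. Let $X(a)$ be the union of the classes $\pi_i^{-1}(x)$ over all $i<k$ for which $\pi_i(a)$ is defined and all $x\in L_i(\pi_i(a))$. The bounds on the cost, the rounds, and the representation follow from the construction. We have $\delta(v,\pi_i(v))\le\sum_{b<i}2D_b\le D_i/2$. So each vertex of $X(a)$ is within distance $2D_{k-1}\le5^kD$ of $a$.

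It remains to consider a $D$-cluster $T$ containing $a$. Suppose that $\pi_i$ is defined on $T$ and that $\pi_i(T)$ is connected in $\Gamma_i$ and has diameter at most $D_i$, as is the case for $i=0$. If $\pi_i(T)$ has no full vertex, then $(*)$ gives $\pi_i(T)\subseteq L_i(\pi_i(a))$, so $T\subseteq X(a)$. Otherwise, from any $x\in\pi_i(T)$ follow a path inside $\pi_i(T)$ to the first full vertex. By $(*)$ this vertex is in $L_i(x)$, so $\varphi_i(x)$ is defined. Hence $\pi_{i+1}(T)$ is defined, is connected in $\Gamma_{i+1}$, and has diameter at most $D_i+4D_i=D_{i+1}$. Since $|A_{k-1}|<q$, no vertex is full at level $k-1$, so the first case eventually occurs.
\end{proof}

\subsection{Finding dense places}\label{sec:dense}

A random sample would find every large set of small diameter. The following deterministic substitute combines the counting argument of Misra and Gries~\cite{MG82} with clustering by groups, as in~\cite{GMMMO03}.

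\begin{lemma}\label{lem:dense}
Let $4\le j\le k$ and $D\ge1$, and let $U\subseteq V$ satisfy $|U|\le\rho^j$. With cost $\Os(\rho^3|U|)$ and in at most $k$ rounds, we can find $A\subseteq U$ with $|A|\le\rho^3$ and the following property. Every $T\subseteq U$ with $|T|\ge\rho^{j-1}$ and $\diam(T)\le D$ is contained in $B(a,3^kD)$ for some $a\in A$.
\end{lemma}

\begin{proof}
We construct sets $U_0=U,U_1,\dots,U_{j-3}=A$ with $|U_i|\le\rho^{j-i}$. To obtain $U_{i+1}$, divide $U_i$ into at most $\rho^{j-i-3}$ groups of size at most $\rho^3$, and query all pairs inside each group. Scan the vertices of each group. Suppose that the current vertex $x$ has not been removed and that at least $\rho$ remaining vertices of its group lie in $B(x,3^iD)$. Then remove exactly $\rho$ of them, including $x$, and put $x$ into $U_{i+1}$ as their representative.

Let $T_0=T$, and let $T_{i+1}$ be the set of representatives of the removed vertices of $T_i$. By induction, $\diam(T_i)\le3^iD$. Hence fewer than $\rho$ vertices of $T_i$ remain in each group, and
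\[
|T_{i+1}|\ge\bigl(|T_i|-\rho^{j-i-2}\bigr)/\rho .
\]
This gives $|T_i|\ge(\rho-i)\rho^{j-i-2}$, so $T_{j-3}$ is nonempty. Each of its elements is within distance $D+\sum_{i<j-3}3^iD\le3^kD$ of every vertex of $T$.
\end{proof}

\section{Cells Around a Resolved Ball}\label{sec:cells}

We now cover the edges just outside a resolved ball by cells of small diameter. A single cell may be large, and we only bound their total size. The rule for choosing a radius in Case~2 below is the one used by Indyk for nearest neighbor search in $\ell_\infty$~\cite{Ind01}.

\begin{lemma}\label{lem:cells}
Let $t\ge0$ and $h\ge\max\{\ell,\eps t\}$ be integers. Suppose that $B=B(c,t+h)$ is known and that all vertices of $B(c,t)$ are resolved. With cost $\Os(\rho^2|B|)$ and in few rounds, we can find a family of cells such that:
\begin{itemize}
\item every edge of $G[B]$ has both endpoints in some cell,
\item every cell has diameter at most $8h$, and
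\item the total size of the cells is $\Os(\rho|B|)$.
\end{itemize}
\end{lemma}

\begin{proof}
The edges with an endpoint in $B(c,t)$ are known, and each of them becomes a cell. We preprocess $H=G[B(c,t)]$ as in Section~\ref{sec:stable}. The remaining edges lie inside $S_0=B\setminus B(c,t)$. We cover them by a recursive procedure applied to nonempty sets $S\subseteq S_0$, starting with $S_0$.

For such a set $S$ and for $w\in V(H)$, define
\[
f(w)=\min\{y:|S\cap B(w,y)|\ge|S|/2\},\qquad
\Psi(w)=f(w)+(1-\eps)\,\delta(c,w).
\]
Both $f$ and $\delta(c,\cdot)$ change by at most $1$ along an edge, so $\Psi$ is a potential. One evaluation takes $|S|$ simultaneous queries, and $\Psi(c)=f(c)\le\min\{n,t+h\}$. By Lemma~\ref{lem:stable}, we find a stable vertex $w$ with $\Psi(w)\le t+h$, with cost $\Os(\rho|S|)$ and in few rounds.

\medskip\noindent\emph{Case 1: $\delta(c,w)>t-\ell$.} Since $\delta(c,w)\le t$, we have
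\[
f(w)\le t+h-(1-\eps)\,\delta(c,w)\le h+\ell+\eps t\le3h .
\]
We output the cell $S\cap B(w,3h+1)$, whose diameter is at most $8h$. We recurse on $S\setminus B(w,3h)$, whose size is at most $|S|/2$. Every edge of $G[S]$ lies in one of these two sets.

\medskip\noindent\emph{Case 2: $\delta(c,w)\le t-\ell$.} Let $W$ be the set of vertices at distance exactly $\ell$ from $w$ in $G$. All paths of length $\ell$ from $w$ stay in $H$. So we know $W$, and its vertices are at distance $\ell$ from $w$ in $H$. We query $W\times S$ and put $y=f(w)-\ell$.

Every vertex of $S$ is at distance more than $\ell$ from $w$, so a shortest path from $w$ to it passes through $W$. Therefore
\begin{equation}\label{eq:cover}
S\cap B(w,f(w))\subseteq\bigcup_{w'\in W}B(w',y).
\end{equation}
On the other hand, each $w'\in W$ has $\delta(c,w')\le\delta(c,w)+\ell$. The stability of $w$ then gives $f(w')>f(w)-\eps\ell/2-(1-\eps)\ell=y+J$, that is,
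\begin{equation}\label{eq:light}
|S\cap B(w',y+J)|<|S|/2 .
\end{equation}

Set $S'=S$ and consider the vertices $w'\in W$ one at a time. This needs no further queries. Skip $w'$ if $S'\cap B(w',y)$ is empty. Otherwise let $a_b=|S'\cap B(w',y+b)|/|S|$ for $0\le b\le J$. We have $a_0\ge1/n$, and $a_J<1/2$ by~\eqref{eq:light}. There is an index $b<J$ with $a_{b+1}^{1+1/k}\le a_b$, because otherwise
\[
\log n\ge\log(1/a_0)>(1+1/k)^J\log(1/a_J)>2^{J/k}\ge\log n .
\]
For this index let $I=S'\cap B(w',y+b)$ and $I^+=S'\cap B(w',y+b+1)$. Then
\begin{equation}\label{eq:cut}
|I^+|\le|S|/2\qquad\text{and}\qquad|I^+|^{1+1/k}\le|I|\cdot|S|^{1/k}.
\end{equation}
We record $I^+$ and delete $I$ from $S'$. Every edge that disappears from $G[S']$ in this step lies inside $I^+$. After the last vertex of $W$, we have $|S'|\le|S|/2$ by~\eqref{eq:cover}. We recurse on $S'$ and on all the recorded sets.

\medskip
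In both cases every edge of $G[S]$ is either covered or passed to a recursive call. The sizes halve, so the recursion has at most $1+\log n$ levels. We process all sets of one level together, which takes few rounds overall.

The deleted sets $I$ are disjoint from each other and from the final $S'$. So by~\eqref{eq:cut}, the sum of $|S''|^{1+1/k}$ over the children $S''$ of $S$ is at most $|S|^{1+1/k}$. This also holds in Case~1. Consequently, the sets of any one level have total size at most $|S_0|^{1+1/k}\le\rho|B|$. Each set $S$ costs $\Os(\rho|S|)$ and contributes at most one cell, which is a subset of $S$. The bounds on the cost and on the total size follow.
\end{proof}

\section{Recursive Algorithm}\label{sec:rec}

Each recursive call works on many balls of the same radius. The balls may overlap. Before every call we discard redundant balls, so the overlap does not accumulate over the recursion.

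\begin{definition}
Let $j\le k$ and let $R\ge2$ be a power of two. A set $\C\subseteq V$ is a \emph{$(j,R)$-instance} if the balls $B(c,R)$ for $c\in\C$ are known, each has at most $\rho^j$ vertices, and their total size is at most $k\rho n$. To \emph{solve} the instance is to resolve all vertices of $\bigcup_{c\in\C}B(c,R/2)$.
\end{definition}

If $j\le3$ or $\eps R<\ell$, then every ball has $\Os(\rho^3)$ vertices. We query all pairs inside each ball, in one round and with cost $\Os(\rho^4n)$. This solves the instance because $R/2+1\le R$. For the next two lemmas, assume that $j\ge4$ and $\eps R\ge\ell$. Let
\[
r_i=\sigma^i\eps R\qquad\text{for }0\le i\le k+2 .
\]
These are powers of two, with $r_0=\eps R$ and $r_{k+1}=R/\sigma$. A vertex $x\in\bigcup_{c\in\C}B(c,R/2)$ is \emph{dense} if $|B(x,R/\sigma)|>\rho^{j-1}$.

\subsection{Dense vertices}

\begin{lemma}\label{lem:phase1}
With cost $\Os(\rho^4n)$ and in few rounds, we can construct a $(j,R/4)$-instance $\C'$ such that every dense vertex is within distance $R/8$ of $\C'$.
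\end{lemma}

\begin{proof}
For all $c\in\C$ together, apply Lemma~\ref{lem:dense} to $U=B(c,R)$ and $D=2R/\sigma$. For each returned vertex $a$ with $\delta(c,a)\le3R/4$, query $a$ against $B(c,R)$. This makes $B(a,R/4)\subseteq B(c,R)$ known. Call $a$ a \emph{candidate} if $|B(a,R/32)|>\rho^{j-1}$. Among the candidates from all $c\in\C$, greedily choose a maximal set $\C'$ for which the balls $B(a,R/32)$ are pairwise disjoint.

For $a\in\C'$ we have $|B(a,R/4)|\le\rho^j\le\rho\,|B(a,R/32)|$. These sizes sum to at most $\rho n$, so $\C'$ is a $(j,R/4)$-instance.

Now let $x\in B(c,R/2)$ be dense. Lemma~\ref{lem:dense} applies to $T=B(x,R/\sigma)\subseteq B(c,R)$. Since $3^kD\le R/32$, it provides a vertex $a$ with $T\subseteq B(a,R/32)$. This vertex is a candidate. By maximality it is within distance $2R/32$ of $\C'$, so $x$ is within distance $3R/32\le R/8$ of $\C'$. The cost is $\Os(\rho^3)$ times the total size of the balls.
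\end{proof}

\subsection{Advancing by one layer}

We cover the next layer by balls whose radii are chosen by the ball-growing argument of Awerbuch~\cite{Awe85}. The choice uses only the sets from Lemma~\ref{lem:balls}, so it can be made before the balls themselves are queried.

\begin{lemma}\label{lem:phase2}
Let $0\le t\le R/2-r_0$ be an integer. Suppose that all dense vertices and all vertices of $\bigcup_{c\in\C}B(c,t)$ are resolved. Let $Z$ be the set of unresolved vertices of $\bigcup_{c\in\C}B(c,t+r_0)$. With cost $\Os(\rho^3n)$ and in few rounds, we can construct $(j-1,r_i)$-instances $\C_i$ for $1\le i\le k+1$ such that every $x\in Z$ is within distance $r_i/2$ of $\C_i$ for some $i$.
\end{lemma}

\begin{proof}
Fix $0\le i\le k+1$ and let $h=2r_i$. Then $h\ge\max\{\ell,\eps t\}$ and $t+h\le R$. So we can apply Lemma~\ref{lem:cells} to all $c\in\C$ together. With cost $\Os(\rho^3n)$, we get cells of diameter at most $16r_i$ and total size $\Os(\rho^2n)$. In each cell, pick a representative and join it to the other vertices of the cell. Let $\Gamma$ be the union of these stars. Apply Lemma~\ref{lem:balls} to $\Gamma$ with $D=34r_i$, and denote the resulting sets by $X_i(\cdot)$. We claim that every $x\in Z$ satisfies
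\begin{equation}\label{eq:sandwich}
B(x,r_i)\subseteq X_i(x)\subseteq B(x,r_{i+1}/4).
\end{equation}
The second inclusion holds because $34\cdot5^k\le\sigma/4$. For the first, note that $B(x,r_i)\subseteq B(c,t+h)$ for some $c\in\C$. Thus every edge of the connected graph $G[B(x,r_i)]$ lies in a cell. Adding the representatives of these cells to $B(x,r_i)$ gives a set that is connected in $\Gamma$ and is contained in $B(x,17r_i)$. It is a $D$-cluster containing $x$, which proves the claim.

Let $s_i(x)$ be the total size of the classes that form $X_i(x)$. It can be computed in time $\Oh(kq)$, and $|X_i(x)|\le s_i(x)\le k|X_i(x)|$. As $s_0(x)\ge1$ and $s_{k+1}(x)\le kn\le\rho^{k+1}$, there is an index $1\le i\le k+1$ with $s_i(x)\le\rho\,s_{i-1}(x)$. Call the first such index the \emph{type} of $x$. A vertex of type $i$ satisfies $|X_i(x)|\le k\rho\,|X_{i-1}(x)|$.

Let $\C_i$ be a maximal set of vertices $x\in Z$ of type $i$ whose sets $X_{i-1}(x)$ are pairwise disjoint. It can be found in time $\Os(\rho n)$ as follows. Scan the vertices of type $i$, and accept $x$ if none of the classes forming $X_{i-1}(x)$ is marked. On accepting $x$, mark every class that contains a vertex of $X_{i-1}(x)$.

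By maximality and~\eqref{eq:sandwich}, every vertex of type $i$ is within distance $r_i/4+r_i/4$ of $\C_i$. By disjointness,
\[
\sum_{x\in\C_i}|X_i(x)|\le k\rho\sum_{x\in\C_i}|X_{i-1}(x)|\le k\rho n .
\]
In one more round, we query each $x\in\C_i$ against $X_i(x)$. By~\eqref{eq:sandwich} the balls $B(x,r_i)$ become known, and their total size is at most $k\rho n$. Finally, $x$ is unresolved and hence not dense, so $|B(x,r_i)|\le|B(x,R/\sigma)|\le\rho^{j-1}$. Thus $\C_i$ is a $(j-1,r_i)$-instance.
\end{proof}

\subsection{Analysis of the recurrence}

\begin{algorithm}[ht]
\caption{Solving a $(j,R)$-instance.}
\begin{algorithmic}[1]
\Function{Solve}{$j,R,\C$}
  \If{$j\le3$ or $\eps R<\ell$}
    \State query all pairs inside $B(c,R)$, for all $c\in\C$
    \State \Return
  \EndIf
  \State construct $\C'$ by Lemma~\ref{lem:phase1}
  \State \Call{Solve}{$j,R/4,\C'$}\label{line:dense}
  \For{$t=0,r_0,2r_0,\dots,R/2-r_0$}
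    \State construct $\C_1,\dots,\C_{k+1}$ by Lemma~\ref{lem:phase2}
    \For{$i=1,\dots,k+1$}
      \State \Call{Solve}{$j-1,r_i,\C_i$}
    \EndFor
  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:solve}
If $R\le4n$, then \textnormal{\textsc{Solve}} solves a $(j,R)$-instance with cost $\Os(\rho^4n)$ and in few rounds.
\end{lemma}

\begin{proof}
We prove correctness by induction on $R$. The base cases were treated above. By Lemma~\ref{lem:phase1}, the call in line~\ref{line:dense} resolves all dense vertices. Each $c\in\C$ is resolved from the start, since its ball is known. So the assumptions of Lemma~\ref{lem:phase2} hold for $t=0$. If they hold for some $t$, then the calls in that iteration resolve all of $Z$, and hence all balls $B(c,t+r_0)$. After the last iteration, all balls $B(c,R/2)$ are resolved.

Each call has at most one child with the same value of $j$, and this child has radius $R/4$. It also has at most $(k+1)/(2\eps)=(\log n)^{\Oh(1)}$ children with value $j-1$ and a smaller radius. Let $N_j$ bound the total number of calls generated by a call with value $j$. The chain of calls with the same $j$ has length $\Oh(\log n)$, so
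\[
N_3=1\qquad\text{and}\qquad N_j\le\Oh(\log n)\cdot\bigl(1+(\log n)^{\Oh(1)}N_{j-1}\bigr).
\]
Therefore $N_k=(\log n)^{\Oh(k)}$. Apart from its children, a call that is not a base case applies Lemma~\ref{lem:phase1} once and Lemma~\ref{lem:phase2} exactly $1/(2\eps)$ times. So every call costs $\Os(\rho^4n)$ and takes few rounds. Multiplying by $N_k$ preserves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pick any vertex $c$ and query it against $V$. Let $R$ be the power of two with $2n\le R<4n$. Then $B(c,R/2)=V$ and $n\le\rho^k$, so $\{c\}$ is a $(k,R)$-instance, and solving it recovers $G$. By Lemma~\ref{lem:solve}, this takes $(\log n)^{\Oh(k)}$ rounds and has cost $\Os(\rho^4n)=\Os(n^{1+4/k})$. Substituting $4k$ for $k$ gives the stated bounds.
\end{proof}

\begin{thebibliography}{GMMMO03}

\bibitem[AG22]{AG22} R.~Afshar and M.~T. Goodrich. Exact learning of multitrees and almost-trees using path queries. arXiv:2208.04216, 2022.

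\bibitem[AGMO20]{AGMO20} R.~Afshar, M.~T. Goodrich, P.~Matias, and M.~C. Osegueda. Reconstructing biological and digital phylogenetic trees in parallel. In \emph{ESA}, 2020.

\bibitem[Ald83]{Ald83} D.~Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 11(2), 1983.

\bibitem[ASSWZ18]{ASSWZ18} A.~Andoni, Z.~Song, C.~Stein, Z.~Wang, and P.~Zhong. Parallel graph connectivity in log diameter rounds. In \emph{FOCS}, 2018.

\bibitem[ASZ20]{ASZ20} A.~Andoni, C.~Stein, and P.~Zhong. Parallel approximate undirected shortest paths via low hop emulators. In \emph{STOC}, 2020.

\bibitem[Awe85]{Awe85} B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32(4), 1985.

\bibitem[BG23]{BG23} P.~Bastide and C.~Groenland. Optimal distance query reconstruction for graphs without long induced cycles. arXiv:2306.05979, 2023.

\bibitem[BG24]{BG24} P.~Bastide and C.~Groenland. Quasi-linear distance query reconstruction for graphs of bounded treelength. arXiv:2410.12594, 2024.

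\bibitem[BuG26]{BG26} A.~Buraczewski and P.~Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

\bibitem[EN19]{EN19} M.~Elkin and O.~Neiman. Linear-size hopsets with small hopbound, and constant-hopbound hopsets in RNC. In \emph{SPAA}, 2019.

\bibitem[GMMMO03]{GMMMO03} S.~Guha, A.~Meyerson, N.~Mishra, R.~Motwani, and L.~O'Callaghan. Clustering data streams: theory and practice. \emph{IEEE Transactions on Knowledge and Data Engineering}, 15(3), 2003.

\bibitem[HP19]{HP19} S.-E. Huang and S.~Pettie. Thorup--Zwick emulators are universally optimal hopsets. \emph{Information Processing Letters}, 142, 2019.

\bibitem[Ind01]{Ind01} P.~Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem[KMZ18]{KMZ18} S.~Kannan, C.~Mathieu, and H.~Zhou. Graph reconstruction and verification. \emph{ACM Transactions on Algorithms}, 14(4), 2018.

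\bibitem[KN26]{KN26} C.~Kaudan and A.~Nayyeri. Reconstructing bounded treelength graphs with linearithmic shortest path distance queries. arXiv:2603.10432, 2026.

\bibitem[MG82]{MG82} J.~Misra and D.~Gries. Finding repeated elements. \emph{Science of Computer Programming}, 2(2), 1982.

\bibitem[MZ23]{MZ23} C.~Mathieu and H.~Zhou. A simple algorithm for graph reconstruction. \emph{Random Structures \& Algorithms}, 2023. arXiv:2112.04549.

\bibitem[RS07]{RS07} L.~Reyzin and N.~Srivastava. Learning and verifying graphs using queries with a focus on edge counting. In \emph{ALT}, 2007.

\bibitem[RTZ05]{RTZ05} L.~Roditty, M.~Thorup, and U.~Zwick. Deterministic constructions of approximate distance oracles and spanners. In \emph{ICALP}, 2005.

\bibitem[TZ01]{TZ01} M.~Thorup and U.~Zwick. Compact routing schemes. In \emph{SPAA}, 2001.

\bibitem[TZ05]{TZ05} M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{Journal of the ACM}, 52(1), 2005.

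\end{thebibliography}

\appendix

\section{Polynomial dependence on the degree}

We prove Theorem~\ref{thm:degree}. The factor $\log\log n$ in the exponent of $\Delta$ comes only from $\ell$, and the value of $J$ is used only in Lemma~\ref{lem:cells}. We now take $J=k$ and $\ell=2k/\eps$, and let $\Os(\cdot)$ hide a factor $\Delta^{2^{\Oh(k^2)}}(\log n)^{\Oh(k)}$. Put $\alpha=\Delta^{-\ell}$. In the proof of Lemma~\ref{lem:cells}, replace the median by
\[
f(w)=\min\{y:|S\cap B(w,y)|\ge\alpha|S|\}.
\]
This function still changes by at most $1$ along an edge. Case~1 is unchanged, except that it now removes at least $\alpha|S|$ vertices.

In Case~2 we have $|W|\le\Delta^\ell=1/\alpha$. So by~\eqref{eq:cover}, some $w'\in W$ satisfies $|S\cap B(w',y)|\ge\alpha^2|S|$. Stability gives $|S\cap B(w',y+k)|<\alpha|S|$. Hence there is an index $0\le b<k$ for which $I=S\cap B(w',y+b)$ and $I^+=S\cap B(w',y+b+1)$ satisfy $|I^+|\le\alpha^{-1/k}|I|$. It follows that
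\[
|I^+|^{1+1/k}\le\alpha^{-1/k}|I|\cdot(\alpha|S|)^{1/k}=|I|\cdot|S|^{1/k}.
\]
We recurse on $I^+$ and on $S\setminus I$, which together contain all edges of $G[S]$.

As before, the sets of one level have total size at most $\rho|B|$. Each child of $S$ has at most $(1-\alpha^2)|S|$ vertices, so there are $\Oh(\alpha^{-2}\log n)=\Os(1)$ levels. Thus Lemma~\ref{lem:cells} holds with $\Os(1)$ rounds in place of few rounds. The rest of the proof is unchanged, and gives cost $\Os(n^{1+4/k})$ in $\Os(1)$ rounds. Substituting $4k$ for $k$ proves the first claim of Theorem~\ref{thm:degree}. For the second, let $k$ tend to infinity slowly enough that $\Delta^{2^{\Oh(k^2)}}=n^{o(1)}$.

\end{document}
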